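# A CRITICAL JUMP RATIO FOR MINIMAX SOLUTIONS OF A DIRICHLET PROBLEM WITH DISCONTINUOUS NONLINEARITY

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The model problem for the nonsmooth minimax method of Yao [Math. Comp. 82 (2013), 2087–2136] has a weighted nonlinearity that jumps by a factor $\alpha/\beta$ at height one. We ask what happens to a minimax solution when its maximum reaches that height, at a point where the weight is positive. The answer is governed by an explicit function $\kappa$ of the Hessian at that point, equal to $1$ in the plane and at most $m/2$ in $\mathbb R^m$. If $\alpha/\beta>\kappa$, the touching solution is not a local minimax solution. For constant weight, this forces the positive ground state to jump, and to be nonunique for some parameter value, on every smooth bounded planar domain. If $\alpha/\beta<\kappa$, and the solution and its unique maximum point are nondegenerate, then minimax solutions cross the discontinuity continuously, and the region above it is asymptotically an ellipsoid, which we determine. The key tool is a sharp inequality: for $m\ge3$, among bounded sets with a given matrix of second moments, the centered ellipsoid has the largest Newtonian energy.

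## 1. INTRODUCTION

Let $\Omega\subset\mathbb R^m$, $m\ge2$, be a bounded domain with smooth boundary, and let $H=H_0^1(\Omega)$ with $\langle u,v\rangle=\int_\Omega\nabla u\cdot\nabla v$. Fix $2<\beta<\alpha$, with $\alpha<\frac{2m}{m-2}$ if $m\ge3$, and the weight $a(x)=|x|^r$, $r\ge0$. For $c>0$ put

$$J_c(u)=\frac12\|u\|^2-c\int_\Omega aF(u)\,dx,\qquad F(t)=\max\{|t|^\alpha,|t|^\beta\}.$$

The critical points of $J_c$ in the sense of Chang [4] are the solutions in $H$ of

$$-\Delta u\in c\,a(x)\,\partial F(u)\quad\text{a.e. in }\Omega.\tag{1.1}$$

The right side jumps by the factor $\alpha/\beta$ as $u$ passes through $1$.

**Definition 1.1.** For $\|v\|=1$, the *peak* $p(v)$ is the maximum point of $J_c$ on $\{tv:t>0\}$. We call $p(v)$ a *minimax solution* if $v$ is a local minimum point of $J_c\circ p$ on the unit sphere, and a *ground state* if $v$ is a global minimum point.

Local minimax methods compute such points by descent on the sphere. They go back to Li and Zhou [12] for smooth functionals; see [14] for later developments. Yao and Zhou [18] gave a nonsmooth minimax characterization. Yao [17] obtained a convergent algorithm and applied it to (1.1) for several values of $c$.

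Let $J_c^0$ be the *pure power functional*, in which $F(t)$ is replaced by $|t|^\beta$. Every positive critical point of it is a multiple of a function $U\in H$ satisfying, for some $c_0>0$,

$$-\Delta U=c_0\beta\,aU^{\beta-1},\qquad U>0,\qquad \max U=1.\tag{1.2}$$

The functions $U_c=(c_0/c)^{1/(\beta-2)}U$ solve (1.1) as long as $c\ge c_0$. Our question is what happens at $c=c_0$.

*Does the minimax solution pass continuously through the discontinuity, or does it jump over it?*

**Definition 1.2.** Let $d\omega$ be the uniform probability measure on the unit sphere $\mathbb S\subset\mathbb R^m$. For symmetric matrices $S>0$ and $A\ge0$, $A\neq0$, put

$$N(S)=\int_{\mathbb S}\frac{d\omega}{\omega\cdot S^{-1}\omega},\qquad \kappa(A)=1+\frac{m-2}{2}\,\inf_{S>0}\frac{\operatorname{tr}(AS)}{N(S)\operatorname{tr}A}.$$

Thus $N(S)$ is the mean square radius of the ellipsoid $\mathcal E_S=\{x:x\cdot S^{-1}x<1\}$.

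Let $x_0$ be a maximum point of $U$ with $a(x_0)>0$, and let $A=-D^2U(x_0)$. We prove that $\kappa(A)$ is the critical value of the jump ratio.

- If $\alpha/\beta>\kappa(A)$, then $U$ is not a minimax solution (Theorem 4.1). If moreover $U$ is a pure power ground state of largest height, then the ground state jumps at some $c_*>c_0$, where there are two positive ground states (Theorem 4.2). For $r=0$, this happens on every $\Omega$ when $m=2$, and when $m=3$ and $\alpha/\beta>3/2$.
- If $\alpha/\beta<\kappa(A)$ and the nondegeneracy conditions (H1), (H2) of Section 3 hold, then $U$ is a minimax solution and the passage is continuous. We find the asymptotic shape of $\{u>1\}$, the height and the energy (Theorem 5.3).

The case $\alpha/\beta=\kappa(A)$ is left open.

Existence for discontinuous nonlinearities is classical [1], [4]. The closest earlier work concerns unstable free boundary problems. For $-\Delta u=\chi_{\{u>0\}}$, Monneau and Weiss [15] showed that planar minimizers have regular free boundaries, and Andersson, Shahgholian and Weiss [2] found stable singular points in $\mathbb R^3$. See [5], [6] for composite membranes and optimal control. The planar case of Theorem 4.1 is in the spirit of these regularity results. To our knowledge, the threshold $\kappa$ and the behavior on its two sides are new.

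Ellipsoids are classical equilibrium figures of gravitating fluids [3], and they arise in the ordinary obstacle problem [7]. Here we need them to be global extremals of a nonconvex problem. Section 2 proves this, Section 3 collects estimates near $U$, Sections 4 and 5 treat the two regimes, and Section 6 works out the ball.

We finish this section by recalling what is needed from [17].

**Proposition 1.3** ([17, Theorems 1.5 and 2.16, Lemma 2.2, Remark 4.19])**.**

(a) *The peak $p(v)$ exists and is unique.*

(b) *If $u=p(v)$, then $\|u\|^2=c\int_\Omega a\zeta u$ for some measurable $\zeta\in\partial F(u)$.*

(c) *Every minimax solution solves (1.1).*

## 2. A SHARP INEQUALITY FOR THE NEWTONIAN ENERGY

In this section $m\ge3$. Let $G(x)=|x|^{2-m}/((m-2)|\mathbb S|)$, where $|\mathbb S|$ is the surface area. For a bounded measurable set $E$, put

$$\mathcal D(E)=\int_E\int_EG(x-y)\,dx\,dy.$$

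This is the best constant in the inequality

$$\Big(\int_Ew\Big)^2\le\mathcal D(E)\int_{\mathbb R^m}|\nabla w|^2,\qquad w\in C_c^\infty(\mathbb R^m).\tag{2.1}$$

**Lemma 2.1.** *For bounded measurable $T\subset\mathbb R$,*

$$\int_T\int_T|s-t|\,ds\,dt\le4\int_Ts^2\,ds,$$

*with equality for intervals centered at $0$.*

*Proof.* Put $n(s)=|T\cap(-\infty,s)|-|T|/2$. The left side equals

$$2\int_T\int_Ts\operatorname{sign}(s-t)\,dt\,ds=4\int_Ts\,n(s)\,ds.$$

Since $n'=\chi_T$ a.e., we have $\int_Tn^2=|T|^3/12\le\int_Ts^2$. Now apply the Cauchy–Schwarz inequality. On a centered interval, $n(s)=s$. $\square$

For $S>0$ and $\omega\in\mathbb S$, write $\xi_\omega=S^{-1}\omega/(\omega\cdot S^{-1}\omega)$.

**Lemma 2.2.** *The function $N$ is smooth, concave and homogeneous of degree one, with $\nabla N(S)=\int_{\mathbb S}\xi_\omega\xi_\omega^T\,d\omega$. Moreover,*

$$1+\frac{m(m-2)\lambda_{\min}(A)}{2\operatorname{tr}A}\le\kappa(A)\le\frac m2,$$

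*and $\kappa(A)=m/2$ exactly when $A$ is a multiple of the identity.*

*Proof.* Concavity follows from $(\omega\cdot S^{-1}\omega)^{-1}=\min\{\xi\cdot S\xi:\xi\cdot\omega=1\}$. The gradient is obtained by differentiating under the integral.

Since $N(\mathrm{Id})=1$ and $\nabla N(\mathrm{Id})=\mathrm{Id}/m$, concavity gives $N(S)\le\operatorname{tr}S/m$. This yields the lower bound, and the choice $S=\mathrm{Id}$ yields the upper one. The bounds agree for multiples of the identity. Conversely, if $\kappa(A)=m/2$, then $S=\mathrm{Id}$ minimizes $\operatorname{tr}(AS)-N(S)\operatorname{tr}A$, so $A=(\operatorname{tr}A)\,\mathrm{Id}/m$. $\square$

**Theorem 2.3.** *For every bounded measurable $E\subset\mathbb R^m$, $m\geq3$, and every $S>0$,*

$$\mathcal D(E)\le\frac2{m-2}\int_Ex\cdot\nabla N(S)x\,dx,\tag{2.2}$$

*with equality for $E=\mathcal E_S$.*

*Proof.* In polar coordinates centered at $x$,

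$$(G*\chi_E)(x)=\frac1{2(m-2)}\int_{\mathbb S}\int_{\mathbb R}|t|\,\chi_E(x+t\omega)\,dt\,d\omega.\tag{2.3}$$

Fix $\omega$. Because $\xi_\omega\cdot\omega=1$, the function $s=\xi_\omega\cdot x$ is an arclength parameter on every line $y+\mathbb R\omega$, $y\in\omega^\perp$. Let $T_{\omega,y}$ be the set of parameter values of the points of $E$ on that line. Integrating (2.3) over $E$ and using Lemma 2.1, we obtain

$$\begin{aligned}\mathcal D(E)&=\frac1{2(m-2)}\int_{\mathbb S}\int_{\omega^\perp}\int_{T_{\omega,y}}\int_{T_{\omega,y}}|s-t|\,ds\,dt\,dy\,d\omega\\&\le\frac2{m-2}\int_{\mathbb S}\int_E(\xi_\omega\cdot x)^2\,dx\,d\omega.\end{aligned}$$

This is (2.2). If $x=x'+s\omega$ with $\xi_\omega\cdot x'=0$, then

$$x\cdot S^{-1}x=x'\cdot S^{-1}x'+s^2\,\omega\cdot S^{-1}\omega.$$

So for $E=\mathcal E_S$ every nonempty $T_{\omega,y}$ is a centered interval, and equality holds. $\square$

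Since $\int_{\mathcal E_S}xx^T\,dx=|\mathcal E_S|S/(m+2)$ and $\operatorname{tr}(\nabla N(S)S)=N(S)$, we get

$$\mathcal D(\mathcal E_S)=\frac{2|\mathcal E_S|N(S)}{m^2-4},\qquad\int_{\mathcal E_S}(1-x\cdot S^{-1}x)\,dx=\frac{2|\mathcal E_S|}{m+2}.\tag{2.4}$$

*Remark 2.4.* **(a)** If $|E|>0$, the choice $S=\int_Exx^T\,dx$ gives $\mathcal D(E)\le\frac2{m-2}N(\int_Exx^T\,dx)$. Hence centered ellipsoids maximize $\mathcal D$ for prescribed second moments.

**(b)** For $S=\mathrm{Id}$, (2.2) also follows from the Riesz rearrangement inequality. The decomposition into lines is the Blaschke–Petkantschin formula. It underlies the radial mean bodies of [8] and the affine inequalities of [11], where the bounds involve volume or Lebesgue norms instead of moments. Lemma 2.1 is a form of the classical bound on Gini's mean difference [10]. We have not found (2.2) for general $S$ in the literature.

**Lemma 2.5.** *Let $A>0$ and $0<b<(\kappa(A)-1)\operatorname{tr}A$. There is exactly one $S=S(b,A)>0$ such that*

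$$S^{-1}+\frac b{m-2}\nabla N(S)=\frac A2,\tag{2.5}$$

*and it depends continuously on $(b,A)$. For every bounded measurable $E$,*

$$\frac b2\mathcal D(E)-\frac12\int_Ex\cdot Ax\,dx\le-\int_Ex\cdot S^{-1}x\,dx,\tag{2.6}$$

*with equality for $E=\mathcal E_S$.*

*Proof.* Equation (2.5) says that $S$ is a critical point of the strictly convex function

$$\Phi(S)=\frac12\operatorname{tr}(AS)-\frac b{m-2}N(S)-\log\det S.$$

By the assumption on $b$, we have $\Phi(S)\ge\nu\operatorname{tr}S-\log\det S$ for some $\nu>0$, locally uniformly in $(b,A)$. So the sublevel sets of $\Phi$ are compact subsets of $\{S>0\}$. Existence, uniqueness and continuity follow. Substituting (2.5) into (2.2) gives (2.6). $\square$

## 3. ESTIMATES NEAR THE DISCONTINUITY

Fix $U$ and $c_0$ as in (1.2), and a maximum point $x_0$ with $a(x_0)>0$. Put

$$A=-D^2U(x_0),\qquad q(x)=\tfrac12x\cdot Ax,\qquad b=c_0(\alpha-\beta)a(x_0).$$

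By (1.2), $\operatorname{tr}A=c_0\beta a(x_0)>0$, so

$$\frac\alpha\beta=1+\frac b{\operatorname{tr}A}.\tag{3.1}$$

In the proofs we translate coordinates so that $x_0=0$, and keep the name $a$ for the translated weight.

It is convenient to move the discontinuity instead of the coefficient. Put

$$\theta=(c/c_0)^{1/(\beta-2)},\qquad\varepsilon=1-\theta,\qquad I=J^0_{c_0}.$$

Then $\theta^2J_c(u)=I_\theta(\theta u)$, where

$$I_\theta(y)=I(y)-\int_\Omega aR_\theta(y),\qquad R_\theta(y)=c_0|y|^\beta\big(|y/\theta|^{\alpha-\beta}-1\big)_+.$$

The substitution $y=\theta u$ sends $U_c$ to $U$ and $\{u>1\}$ to $\{y>\theta\}$. We use the terms of Definition 1.1 for $I_\theta$ as well. Since $s^\alpha-s^\beta\ge(\alpha-\beta)(s-1)$ for $s\ge1$,

$$R_\theta(y)\ge c_0(\alpha-\beta)\theta^{\beta-1}(y-\theta)_+.\tag{3.2}$$

For $y\ne0$ let $\hat I_\theta(y)=\max_{t>0}I_\theta(ty)$. This function is constant on rays. As a supremum of weakly sequentially lower semicontinuous functions, it has that property too. Let $\ell(\theta)=\inf\hat I_\theta$, and let $\ell^0\ge\ell(\theta)$ be the corresponding level of $I$.

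**Lemma 3.1.** *Fix $\theta_0>0$ and an admissible exponent $\alpha_0$. Let $\theta\ge\theta_0$ and $\alpha\in[\beta,\alpha_0]$.*

(a) *Critical points of $I_\theta$ that are bounded in $H$ are bounded in $W^{2,s}(\Omega)$ for every $s<\infty$, uniformly in $(\theta,\alpha)$.*

(b) *A positive critical point $y$ of $I_\theta$ with $\max y\le\theta$ is a critical point of $I$. In particular $I_\theta(y)=I(y)\ge\ell^0$.*

(c) *Positive ground states exist and are uniformly bounded in $H$.*

(d) *If $(\theta_n,\alpha_n)\to(\theta,\alpha)$, any corresponding positive ground states have a subsequence converging in $C^1(\bar\Omega)$ to a positive ground state of the limit problem. The levels converge.*

*Proof.* (a) This is the usual elliptic bootstrap, since the nonlinearity is bounded by $C(1+|y|^{\alpha_0-1})$ and $\alpha_0$ is subcritical.

(b) We have $\Delta y=0$ a.e. on $\{y=\theta\}$, whereas $-\Delta y>0$ a.e. in $\Omega$. So this set is null.

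(c) We have $\beta F(t)\le\zeta t\le\alpha F(t)$ for $\zeta\in\partial F(t)$. By Proposition 1.3(b), every peak $y$ therefore satisfies

$$I_\theta(y)\ge\Big(\frac12-\frac1\beta\Big)\|y\|^2,\qquad\|y\|^2\le C\int_\Omega\big(|y|^\beta+|y|^{\alpha_0}\big).$$

The second inequality and the Sobolev inequality bound $\|y\|$ from below. Take a minimizing sequence of peaks, nonnegative without loss of generality. It is bounded, and by compact embedding a weak limit is nonzero. This limit minimizes $\hat I_\theta$. Its peak is nonnegative and superharmonic, hence positive. The uniform bound follows from $\ell(\theta)\le\ell^0$.

(d) By (a) and (c), a subsequence $y_n$ converges in $C^1$ to some $y\ge0$, $y\neq0$. Write $I_n$ for the corresponding functionals. Pass to the limit in

$$I_n(ty_n)\le I_n(y_n)\le\hat I_n(v),\qquad t>0,\ v\ne0.$$

Here $\hat I_n(v)\to\hat I_\theta(v)$, because $I_n(tv)\le I(tv)<0$ for large $t$. Thus $y$ is a ground state, and it is positive as in (c). $\square$

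The functional $I$ is of class $C^2$, with second variation at $U$

$$Q(h)=\|h\|^2-c_0\beta(\beta-1)\int_\Omega aU^{\beta-2}h^2.$$

By (1.2), its bilinear form satisfies $Q(U,h)=-(\beta-2)\langle U,h\rangle$. The following conditions are assumed only where stated.

**(H1)** There is $\gamma>0$ such that $Q(h)\ge\gamma\|h\|^2$ for all $h\perp U$.

**(H2)** The point $x_0$ is the only maximum point of $U$, and $A>0$.

Condition (H1) says that $U$ is a nondegenerate minimax solution of the pure power problem.

For $\theta\ge1$ we have $I_\theta(tU)\le I(tU)\le I(U)=I_\theta(U)$. So $U$ is a peak of $I_\theta$, and $\hat I_\theta(U)=I(U)$.

**Lemma 3.2.** *Let $\theta\to1$ and $h\to0$ in $H$, with $\langle U,h\rangle=o(\|h\|)$. Let $t(U+h)$ be the peak of $I_\theta$ on the ray through $U+h$. Then $t\to1$ and, with $\gamma_0=\frac{\beta-2}2\|U\|^2$,*

$$\hat I_\theta(U+h)-I(U)\le\big(\tfrac12+o(1)\big)\|h\|^2-\big(\gamma_0+o(1)\big)(t-1)^2-\int_\Omega aR_\theta\big(t(U+h)\big).$$

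*Proof.* Since $I_\theta\le I$, the numbers $t$ are bounded. The functions $s\mapsto I_\theta(s(U+h))$ converge locally uniformly to $I_1(sU)$, whose only maximum point on $[0,\infty)$ is $1$. Hence $t\to1$.

Apply Taylor's formula to $I$ at $U$ with increment $k=(t-1)U+th$, and use

$$Q(k)\le-2\gamma_0(t-1)^2-2(\beta-2)t(t-1)\langle U,h\rangle+t^2\|h\|^2.\qquad\square$$

**Lemma 3.3.** (a) *Let $m\ge3$, $\sigma\in\{0,1\}$ and $\eta>0$, and let $E$ be a bounded set of positive measure. There are $h_\lambda\to0$ in $H$ such that, for small $\lambda>0$,*

$$\hat I_{1-\sigma\lambda^2}(U+h_\lambda)\le I(U)-\lambda^{m+2}\Big(\frac{b^2}2\mathcal D(E)+b\int_E(\sigma-q)-\eta\Big).$$

(b) *If $m=2$, there are $h_\lambda\to0$ in $H$ with $\hat I_1(U+h_\lambda)<I(U)$.*

*Proof.* For nonzero $w\in C_c^\infty(\mathbb R^m)$, put $h_\lambda(x)=\lambda^2w(x/\lambda)$ and $\theta=1-\sigma\lambda^2$. Then $\|h_\lambda\|^2=\lambda^{m+2}\int|\nabla w|^2$. By (1.2), $\langle U,h_\lambda\rangle=O(\lambda^{m+2})$. So Lemma 3.2 applies.

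Choose a sequence $\lambda\to0$ realizing

$$\Lambda=\limsup_{\lambda\to0}\lambda^{-m-2}\big(\hat I_\theta(U+h_\lambda)-I(U)\big),$$

along which $\tau_\lambda=(t-1)/\lambda^2$ tends to some $\tau\in[-\infty,\infty]$. Note that $\lambda^{-m-2}(t-1)^2=\lambda^{2-m}\tau_\lambda^2$. If $\tau$ is finite, then

$$\lambda^{-2}\big(t(U+h_\lambda)(\lambda x)-\theta\big)\to w+\sigma+\tau-q\tag{3.3}$$

locally uniformly.

(a) If $\tau\ne0$, Lemma 3.2 gives $\Lambda=-\infty$. If $\tau=0$, then Lemma 3.2, (3.2) and (3.3) give

$$\Lambda\le\frac12\int|\nabla w|^2-b\int_Ew-b\int_E(\sigma-q).$$

By (2.1), the infimum over $w$ of the first two terms is $-b^2\mathcal D(E)/2$. Choose $w$ within $\eta/2$ of this infimum.

(b) Take $\sigma=0$. In the plane, a logarithmic cutoff gives $w$ equal to $1$ on $B_1$ with

$$\frac12\int|\nabla w|^2<\min\Big\{\frac{\gamma_0}4,\ b\int_{B_1}\big(\tfrac12-q\big)_+\Big\}.$$

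If $|\tau|\ge\frac12$, the term in $(t-1)^2$ makes $\Lambda<0$. If $|\tau|<\frac12$, the integral of $R_\theta$ does so, by (3.2) and (3.3). $\square$

## 4. JUMPS ABOVE THE CRITICAL RATIO

The two theorems of this section require neither (H1) nor (H2).

**Theorem 4.1.** *Let $U$ satisfy (1.2), and let $x_0$ be a maximum point with $a(x_0)>0$. If $\alpha/\beta>\kappa(-D^2U(x_0))$, then $U$ is not a minimax solution of $J_{c_0}$. In particular, this holds whenever $\alpha/\beta>m/2$, and hence always for $m=2$.*

*Proof.* For $m=2$, use Lemma 3.3(b). For $m\ge3$, (3.1) and the definition of $\kappa$ give $S>0$ with $\frac{2b}{m-2}N(S)>\operatorname{tr}(AS)$. By (2.4),

$$\frac b2\mathcal D(\mathcal E_S)-\int_{\mathcal E_S}q=\frac{|\mathcal E_S|}{2(m+2)}\Big(\frac{2b}{m-2}N(S)-\operatorname{tr}(AS)\Big)>0.$$

Apply Lemma 3.3(a) with $\sigma=0$, $E=\mathcal E_S$ and small $\eta$. The last assertion follows from $\kappa\le m/2$. $\square$

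The positive pure power ground states form a compact set in $C^1$, by Lemma 3.1(d). So one of them has the largest maximum.

**Theorem 4.2.** *Let $U$ be a positive pure power ground state with the largest maximum, normalized by (1.2). Suppose that it satisfies the assumptions of Theorem 4.1. Then there is $c_*>c_0$ with the following properties.*

(a) *For $c>c_*$, the positive ground states of $J_c$ are exactly those of $J_c^0$. Their maxima are at most $(c_0/c_*)^{1/(\beta-2)}<1$.*

(b) *For $c<c_*$, every positive ground state has maximum larger than $1$. These maxima stay bounded away from $1$ as $c\uparrow c_*$.*

(c) *The functional $J_{c_*}$ has at least two positive ground states, one with maximum smaller than $1$ and one with maximum larger than $1$.*

*Proof.* The level $\ell(\theta)$ is continuous by Lemma 3.1(d). It is nondecreasing because $R_\theta$ is nonincreasing in $\theta$. Theorem 4.1 gives $\ell(1)<I(U)=\ell^0$.

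For $\theta\ge1$, positive ground states are uniformly bounded in $L^\infty$, by Lemma 3.1(a),(c). Hence $\ell(\theta)=\ell^0$ for large $\theta$, by Lemma 3.1(b). Put

$$\theta_*=\min\{\theta:\ell(\theta)=\ell^0\}>1,\qquad c_*=c_0\theta_*^{\beta-2}.$$

Every positive ground state of $I$ has maximum at most $1$. It is therefore a ground state of $I_\theta$ for all $\theta\ge\theta_*$.

Let $\theta>\theta_*$, and suppose that a positive ground state $y$ of $I_\theta$ has $\max y>\theta$. For $t>0$,

$$I_{\theta_*}(ty)\le I_\theta(ty)\le I_\theta(y)=\ell^0.$$

The first inequality is strict for $t=1$ and the second for $t\ne1$. Thus $\hat I_{\theta_*}(y)<\ell^0$, a contradiction. With Lemma 3.1(b), this proves (a).

For $\theta<\theta_*$ we have $\ell(\theta)<\ell^0$, so every positive ground state has maximum larger than $\theta$. As $\theta\uparrow\theta_*$, any sequence of them has a subsequence converging in $C^1$ to a ground state $y_*$ of $I_{\theta_*}$ with $\max y_*\ge\theta_*$. If equality held, $y_*$ would be a ground state of $I$ with maximum $\theta_*>1$, contrary to the choice of $U$. So $\max y_*>\theta_*$. This proves (b), and the pair $U,y_*$ proves (c). $\square$

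*Remark 4.3.* **(a)** For $r=0$, Theorem 4.2 applies to every smooth bounded planar domain, however small the jump. By contrast, the positive pure power ground state is unique on convex planar domains [13]. Nonuniqueness of positive solutions is known for certain smooth sums of powers [16]. The mechanism here is localized at the maximum point.

**(b)** Under (H1), $U_c$ remains a minimax solution for every $c>c_0$. Indeed, for $\theta>1$ we have $R_\theta(U+h)\le C_\theta|h|^\alpha$. Hence $\hat I_\theta(U+h)\ge I(U)+\frac14Q(h)$ for small $h\perp U$. For $c_0<c<c_*$, the function minimized in [17] therefore has a strict local minimum that does not reach the discontinuity and is not global.

## 5. JUMPS BELOW THE CRITICAL RATIO

Throughout this section we assume $m\ge3$, (H1), (H2) and $\alpha/\beta<\kappa(A)$. By (3.1), Lemma 2.5 applies, and we write $S=S(b,A)$.

First we show that, on small sets, $Q$ can replace the Dirichlet integral in (2.1) with almost no loss.

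**Lemma 5.1.** *For every $\eta>0$ there is $\rho>0$ such that*

$$\Big(\int_Eh\Big)^2\le(1+\eta)\mathcal D(E)Q(h)$$

*for all $h\perp U$ and all measurable $E\subset B_\rho(x_0)$.*

*Proof.* Suppose not. Then there are $E_n\subset B_{1/n}$ and $h_n\perp U$ with $Q(h_n)=1$ and $\psi_n(h_n)^2>1+\eta$, where

$$\psi_n(h)=\mathcal D(E_n)^{-1/2}\int_{E_n}h.$$

By (H1), we may assume that $h_n\rightharpoonup h\perp U$. Compact embedding gives

$$1=Q(h)+\|h_n-h\|^2+o(1),$$

so $\limsup\|h_n-h\|\le1$.

By (2.1), $\|\psi_n\|\le1$. Also, $\psi_n$ eventually vanishes on each element of the dense subspace $C_c^\infty(\Omega\setminus\{0\})$. Hence $\psi_n(h)\to0$, and $\limsup|\psi_n(h_n)|\le1$. This is a contradiction. $\square$

For small $\eta>0$, put

$$b_\eta=\frac{(1+\eta)^2}{1-2\eta}\,b,\qquad S_\eta=S\big(b_\eta,(1-\eta)A\big).$$

By Lemma 2.5, $S_\eta$ is well defined and tends to $S$ as $\eta\to0$.

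**Lemma 5.2.** *For every small $\eta>0$ there are $d,\delta>0$ such that, if $h\perp U$, $\|h\|\le\delta$ and $|\varepsilon|\le\delta$, then*

$$I_\theta(U+h)\ge I(U)+\frac\eta2Q(h)-(1+\eta)b\int_E\big(\varepsilon-x\cdot S_\eta^{-1}x\big)\,dx,\tag{5.1}$$

*where $x_0=0$ and $E=\{U+h>\theta,\ |h|\le d\}$. Consequently,*

$$\hat I_\theta(U+h)\ge I(U)+\frac\eta2Q(h)-(1+\eta)\frac{2b|\mathcal E_{S_\eta}|}{m+2}\,\varepsilon_+^{1+m/2}.\tag{5.2}$$

*Proof.* Choose $\rho$ as in Lemma 5.1, and so small that $1-U\ge(1-\eta)q$ and $a\le(1+\eta/2)a(0)$ on $B_\rho$. By (H2), we can then choose $d<1/4$ such that $U<1-2d$ outside $B_\rho$, and

$$a(x)R_\theta(y)\le(1+\eta)b(y-\theta)_+\quad\text{for }x\in B_\rho,\ -d\le y\le1+d,\ |\varepsilon|\le d.$$

For $|\varepsilon|\le d$ we have $E\subset B_\rho$. Where $|h|>d$, we have $aR_\theta(U+h)\le C|h|^\alpha$. Therefore

$$\int_\Omega aR_\theta(U+h)\le(1+\eta)b\int_E\big(h+\varepsilon-(1-\eta)q\big)+C\|h\|^\alpha.$$

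By Taylor's formula, (H1) and $\alpha>2$, there is $\delta\le d$ such that

$$I(U+h)-C\|h\|^\alpha\ge I(U)+\frac{1-\eta}2Q(h)\qquad\text{for }h\perp U,\ \|h\|\le\delta.$$

Lemma 5.1 and Young's inequality give

$$(1+\eta)b\int_Eh\le\frac{1-2\eta}2Q(h)+(1+\eta)b\,\frac{b_\eta}2\mathcal D(E).$$

Combining these three estimates,

$$I_\theta(U+h)\ge I(U)+\frac\eta2Q(h)-(1+\eta)b\Big(\frac{b_\eta}2\mathcal D(E)+\int_E\big(\varepsilon-(1-\eta)q\big)\Big).$$

Now (2.6) gives (5.1). Integrating the positive part of $\varepsilon-x\cdot S_\eta^{-1}x$ over $\mathbb R^m$ and using (2.4) gives (5.2). $\square$

**Theorem 5.3.** *Let $m\ge3$. Assume (H1), (H2), $a(x_0)>0$ and $\alpha/\beta<\kappa(A)$. There is a neighborhood $\mathcal N$ of $U/\|U\|$ on the unit sphere such that, for $c$ near $c_0$, the function $J_c\circ p$ attains its minimum over $\mathcal N$. Let $u_c$ be the peak of any minimum point.*

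(a) *Each $u_c$ is a positive minimax solution, and $u_c\to U$ in $C^1(\bar\Omega)$ as $c\to c_0$. For $c\ge c_0$, $u_c=U_c$.*

(b) *Let $c\uparrow c_0$, put $\varepsilon=1-(c/c_0)^{1/(\beta-2)}$, and let $S$ solve (2.5). Then*

$$J_c(u_c)=J_c^0(U_c)-\Big(\frac{2b|\mathcal E_S|}{m+2}+o(1)\Big)\varepsilon^{1+m/2},\tag{5.3}$$

$$\max u_c=1+\Big(1+\frac{bN(S)}{2(m-2)}+o(1)\Big)\varepsilon.\tag{5.4}$$

*Moreover, for each $\mu\in(0,1)$ and all sufficiently small $\varepsilon$,*

$$x_0+(1-\mu)\sqrt\varepsilon\,\mathcal E_S\ \subset\ \{u_c>1\}\ \subset\ x_0+(1+\mu)\sqrt\varepsilon\,\mathcal E_S.\tag{5.5}$$

*Proof.* **Step 1: existence.** Fix one value of $\eta$ in Lemma 5.2, with its $\delta$, and set

$$\mathcal N=\Big\{\frac{U+h}{\|U+h\|}:h\perp U,\ \|h\|\le\delta\Big\}.$$

By weak lower semicontinuity, $\hat I_\theta(U+h)$ attains its minimum over these $h$. Let $h_\theta$ be any minimum point. Its value is at most $\hat I_\theta(U)\le I(U)$. So (5.2) and (H1) give

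$$\|h_\theta\|^2\le C\varepsilon_+^{1+m/2}.\tag{5.6}$$

Thus $h_\theta$ is an interior minimum point for $\theta$ near $1$, and it vanishes for $\theta\ge1$. The peak $y_\theta=t_\theta(U+h_\theta)=\theta u_c$ is a minimax solution of $I_\theta$. By Lemmas 3.2 and 3.1(a), $y_\theta\to U$ in $C^1(\bar\Omega)$. Hopf's lemma for $U$ then shows that $y_\theta>0$. This proves (a).

**Step 2: energy.** From now on $\varepsilon\downarrow0$. Since $h_\theta\to0$, (5.2) eventually applies for each small $\eta$. Letting $\eta\to0$ gives the lower bound in

$$I_\theta(y_\theta)=I(U)-\Big(\frac{2b|\mathcal E_S|}{m+2}+o(1)\Big)\varepsilon^{1+m/2}.\tag{5.7}$$

For the upper bound, use Lemma 3.3(a) with $\sigma=1$, $\lambda=\sqrt\varepsilon$ and $E=\mathcal E_S$. The test directions eventually lie in $\mathcal N$. By equality in (2.6) and by (2.4),

$$\frac{b^2}2\mathcal D(\mathcal E_S)+b\int_{\mathcal E_S}(1-q)=\frac{2b|\mathcal E_S|}{m+2}.$$

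This proves (5.7), and division by $\theta^2$ gives (5.3).

Lemma 3.2, (5.6) and (5.7) also give $(t_\theta-1)^2\le C\varepsilon^{1+m/2}$. Since $m\ge3$,

$$t_\theta-1=o(\varepsilon),\qquad\|y_\theta-U\|^2\le C\varepsilon^{1+m/2}.\tag{5.8}$$

**Step 3: rescaling.** On $\varepsilon^{-1/2}\Omega$ define

$$w_\varepsilon(x)=\frac{(y_\theta-U)(\sqrt\varepsilon x)}\varepsilon,\qquad q_\varepsilon(x)=\frac{1-U(\sqrt\varepsilon x)}\varepsilon,\qquad W_\varepsilon=w_\varepsilon+1-q_\varepsilon.$$

Then $W_\varepsilon(x)=(y_\theta(\sqrt\varepsilon x)-\theta)/\varepsilon$. By (5.8) and the Sobolev inequality, $w_\varepsilon$ is bounded in $L^{2m/(m-2)}$. Also $q_\varepsilon\to q$ locally uniformly, and (H2) gives $q_\varepsilon\ge\nu|x|^2$ for some fixed $\nu>0$.

Since $y_\theta\to U$ uniformly, the sets $\{y_\theta\ge\theta-\varepsilon\}$ shrink to the origin. Subtracting the equations for $y_\theta$ and $U$ therefore gives

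$$-\Delta w_\varepsilon=b\chi_\varepsilon+o(1)\quad\text{in }L^\infty,$$

where $0\le\chi_\varepsilon\le1$, with $\chi_\varepsilon=1$ on $\{W_\varepsilon>0\}$ and $\chi_\varepsilon=0$ on $\{W_\varepsilon<0\}$.

For small $\varepsilon$, the unit ball around any point of $\{W_\varepsilon\ge-1\}$ lies in the rescaled domain. Interior estimates give $w_\varepsilon\le C$ at such a point, and hence $\nu|x|^2\le C+2$. So the sets $\{W_\varepsilon\ge-1\}$ lie in a fixed ball.

Along a subsequence, $w_\varepsilon\to w$ in $C^1_{\rm loc}$ and weakly in $W^{2,s}_{\rm loc}$, with $w\in L^{2m/(m-2)}(\mathbb R^m)$. The function $W=w+1-q$ satisfies $-\Delta W\ge\operatorname{tr}A>0$ a.e., so $\{W=0\}$ is null. Consequently,

$$-\Delta w=b\chi_{\{W>0\}}.$$

**Step 4: identification of the limit.** Since $h_\theta=y_\theta/t_\theta-U\to0$ uniformly, the set $E$ in (5.1) for $h=h_\theta$ eventually equals

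$$\sqrt\varepsilon\,\big\{W_\varepsilon>(t_\theta-1)\theta/\varepsilon\big\}.$$

By (5.8) and Step 3, $\varepsilon^{-1/2}E$ stays bounded and converges in measure to $\{W>0\}$. Combine (5.1), (5.7) and $I_\theta(U+h_\theta)\le I_\theta(y_\theta)$. Letting first $\varepsilon\to0$ and then $\eta\to0$, we obtain

$$\int_{\{W>0\}}(1-x\cdot S^{-1}x)\,dx\ge\int_{\mathcal E_S}(1-x\cdot S^{-1}x)\,dx.$$

The integrand is positive in $\mathcal E_S$ and negative outside its closure. Hence $\{W>0\}=\mathcal E_S$ up to a null set, and $W=0$ on $\partial\mathcal E_S$. Liouville's theorem gives $w=bG*\chi_{\mathcal E_S}$. In particular, the limit does not depend on the subsequence.

In the principal axes of $\mathcal E_S$, both $G$ and $\chi_{\mathcal E_S}$ are even in each $x_i$ and nonincreasing in $|x_i|$. The same is then true of their convolution. Thus $W$ is strictly decreasing along rays from the origin. It is positive in $\mathcal E_S$ and negative outside the closure, and by (2.3),

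$$\max W=W(0)=1+\frac{bN(S)}{2(m-2)}.$$

Since $W_\varepsilon\to W$ locally uniformly and the sets $\{W_\varepsilon>0\}$ are uniformly bounded, (5.4) and (5.5) follow. $\square$

Theorem 5.3 is local. For small jumps it also describes the ground states.

**Corollary 5.4.** *Let $m\ge3$. Suppose that $U$ is the only positive ground state of $J^0_{c_0}$, and that (H1), (H2) and $a(x_0)>0$ hold. If $\alpha>\beta$ is sufficiently close to $\beta$, then for $c$ near $c_0$ the solutions $u_c$ of Theorem 5.3 are exactly the positive ground states of $J_c$.*

*Proof.* By Lemma 2.2, $\kappa(A)>1$. Fix an admissible $\alpha_0\in(\beta,\beta\kappa(A))$. Since $R_1$ increases with $\alpha$, inequality (5.2) at $\varepsilon=0$ holds with the same $\eta$ and $\delta$ for all $\alpha\in(\beta,\alpha_0]$.

By Lemma 3.1(d), the positive ground states of $I_1$ tend to $U$ as $\alpha\downarrow\beta$. For $\alpha$ near $\beta$, (5.2) therefore forces them to equal $U$. Fix such an $\alpha$. By Lemma 3.1(d) again, the positive ground states of $I_\theta$ tend to $U$ as $\theta\to1$. Their directions then lie in $\mathcal N$, so the minimum over $\mathcal N$ is the global one. $\square$

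## 6. THE BALL

Let $r=0$ and let $\Omega$ be a ball centered at $0$. By [9] and scaling, (1.2) has exactly one solution $(c_0,U)$, and $U$ is radial with $U'<0$ away from the center. It is therefore the pure power ground state. Condition (H2) holds with $A=(c_0\beta/m)\,\mathrm{Id}$, so $\kappa(A)=m/2$.

Condition (H1) holds by the following standard argument. Since $U$ is a ground state, $Q\ge0$ on $U^\perp$. If (H1) failed, compactness would give a nonzero $h\perp U$ with $Q(h,\cdot)=0$ on $U^\perp$. Since $Q(h,U)=0$ as well, $h$ would solve the linearized Dirichlet problem.

Expand $h$ in spherical harmonics. The radial component is a multiple of $x\cdot\nabla U+\frac2{\beta-2}U$, which is nonzero on the boundary, so it vanishes. The other components vanish by Sturm comparison with $-U'$, which solves the equation of degree one and is positive away from the center, including on the boundary. Thus $h=0$, a contradiction.

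**Corollary 6.1.** *Let $\Omega\subset\mathbb R^m$, $m\ge2$, be a ball and let $r=0$.*

(a) *If $2\alpha>m\beta$, the ground state jumps as in Theorem 4.2.*

(b) *If $2\alpha<m\beta$, Theorem 5.3 applies. As $c\uparrow c_0$, the set $\{u_c>1\}$ is asymptotically a ball of radius $\rho_c$, where*

$$\rho_c^2\sim\frac{2m(m-2)}{c_0(m\beta-2\alpha)}\,\varepsilon,\qquad\max u_c-1\sim\frac{(m-2)\alpha}{m\beta-2\alpha}\,\varepsilon.$$

*Proof.* Part (a) is Theorem 4.2. For (b), put $S=s\,\mathrm{Id}$ in (2.5). This gives

$$\frac1s=\frac{c_0\beta}{2m}-\frac{c_0(\alpha-\beta)}{m(m-2)}=\frac{c_0(m\beta-2\alpha)}{2m(m-2)}.$$

Substitute $N(S)=s$ into (5.4) and use (5.5). $\square$

*Remark 6.2.* On the disc only case (a) occurs. This includes the exponents $(\alpha,\beta)=(8,6)$ of Figures 5 and 8 in [17]: for some $c$, that problem has two distinct positive ground states. In $\mathbb R^3$ both cases occur, separated by the line $\alpha=3\beta/2$. For $m\ge4$ only case (b) occurs, because $\alpha/\beta<m/(m-2)\le m/2$.
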